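# Lemmas as Their Own Induction Hypotheses: Complete Ghost Proofs for a Quantifier-Free Fragment of Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional symbolic execution tools leave inductive facts to user-written lemmas. This mechanism is known to be sound, but the user has no guarantee that a true lemma has a proof, or any bound on what must be invented to find one. We prove completeness for pure, quantifier-free list lemmas over an arbitrary element theory. The lemmas may use equations between concatenations and reversals, finite-state properties, and pairwise properties such as sortedness, in any position. They may use equations between folds, such as length, sum, map and filter, in positive positions. We assume a finite library of elementary list laws and a solver that is complete for quantifier-free reasoning with the recursive functions uninterpreted. We show that: (1) every valid lemma in this fragment is provable by induction on total length with itself as the induction hypothesis, using one auxiliary lemma if it contains list-valued folds and none otherwise; (2) the recursive applications only need to delete segments from the arguments; (3) proof search decides the fragment when the quantifier-free base theory is decidable, which gives a new proof of Makanin's theorem; and (4) by a recent undecidability result, no effective proof system stays complete once length equations are allowed as hypotheses.

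## 1 Introduction

Tools for compositional symbolic execution (CSE), such as VeriFast, Viper, CN and Gillian, describe heap structures by mathematical values, very often lists. They pass the resulting obligations to an SMT solver. An obligation that needs induction becomes a *lemma*, whose proof is a ghost program that may apply the lemma itself to smaller arguments. Tamil Kumaran, Lööw and Gardner [1] formalise this mechanism, with user-defined logical functions and a user-supplied measure, and prove it sound. Their running example involves three logical functions on lists: concatenation, reversal and length.

We prove a converse for a fragment containing these functions. Given a small library, every valid lemma of the fragment has a ghost proof of one fixed shape.

### 1.1 The Lemma Gap (Completeness Gap)

When a true lemma fails to verify, the user must guess what is missing. It may be a stronger statement, an auxiliary lemma or function, a different measure, or different arguments for the recursive application. There is no general remedy. With unrestricted logical functions the valid lemmas are not recursively enumerable, and already in arithmetic the induction formula must sometimes differ from the goal [13].

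For lists, the difficulty lies in *conditional* lemmas. An identity between concatenations and reversals can be checked by normalising both sides. Hypotheses, however, can state arbitrary systems of word equations. A completeness theorem for conditional lemmas therefore implies Makanin's theorem that such systems are decidable [18].

*Previous work.* Murali et al. [19] show that unfolding recursive definitions is complete for a first-order semantics, and that the role of lemmas is to exclude its nonstandard models. This leaves open which lemmas suffice. Giesl and Kapur [10] give classes of conjectures that induction decides, under syntactic conditions on the definitions and the conjecture. Hetzl and Vierling [12] show that quantifier-free induction over the definition of concatenation cannot even prove right cancellation. Decision procedures for word and sequence equations [5, 15, 16, 18] handle equational hypotheses, but do not produce ghost proofs. We know of no earlier theorem showing that the goal suffices as the induction hypothesis for a class containing arbitrary word equations.

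### 1.2 Contributions

**Completeness (Sec. 4).** We define the *admissible* lemmas, which are quantifier-free and contain equations between numeric or list-valued folds only positively. Every valid admissible lemma has a *self-proof*, in which:

1. the statement is not generalised, and no function outside the library is introduced;
2. the measure is the total length of the list arguments;
3. each recursive application deletes some segments of those arguments.

Lemmas containing list-valued folds use one auxiliary lemma, which has a self-proof of its own.

**Shrinking (Sec. 5).** The main step is a theorem about models of the library, which need not satisfy induction. Every counterexample of nonstandard length to an admissible formula can be shortened by deleting finitely many segments. With list-valued folds, the model must also satisfy the valid fold-free lemmas about concatenation and reversal.

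**Decidability and limits (Sec. 6).** Over a decidable base theory we obtain a decision procedure that returns ghost proofs. We also show that the positivity condition cannot be dropped, and that no fixed number of deletions suffices.

Our results concern pure lemmas, not spatial ones, and we give no bound on proof size.

## 2 Overview

We write $xy$ for concatenation, $x^\dagger$ for reversal and $|x|$ for length.

### 2.1 A Self-Proof

Consider the lemma

$$xy=yx\ \wedge\ y\neq[\,]\ \wedge\ \mathsf{mem}(a;x)\ \Rightarrow\ \mathsf{mem}(a;y).$$

Applying it to the tail of $x$ does not help, since the tail need not commute with $y$. Instead, compare lengths. If $|x|\le|y|$, then $x$ is a prefix of $y$ and the conclusion follows. Otherwise $x=yx'$, and cancelling $y$ gives $x'y=yx'$. Then $a$ occurs in $y$ or in $x'$, and in the second case we apply the lemma to $(x',y)$.

This proof uses elementary list laws and one application of the lemma, to an argument with one segment deleted. In general, there may be many applications, each deleting many segments.

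### 2.2 Why Self-Proofs Exist

Suppose a valid lemma has no self-proof. Compactness then gives a model of the library with a counterexample from which nothing can be deleted. Its total length $L$ is nonstandard, since unfolding refutes counterexamples of standard length.

We inspect the *long* factors of this counterexample, those whose length is a positive real fraction of $L$. There are three cases.

- **A.** Some long factor has arbitrarily small periods relative to $L$. We delete periods.
- **B.** Some long factor never crosses a point where two lists are concatenated. We shorten all its occurrences in the same way.
- **C.** Otherwise, long factors can have arbitrarily many occurrences. Splitting at these occurrences gives ordinary word equations of bounded size with arbitrarily long solutions. Higman's lemma then finds one solution inside another.

Each case gives shorter lists that still satisfy the hypotheses. An algebraic argument selects some for which the conclusion still fails, a contradiction.

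## 3 Background: Lemmas in CSE

We use the pure part of the lemma language of [1]. Sorts replace its type hypotheses, and all functions are total.

### 3.1 Values and Logical Functions

Fix a many-sorted *base structure* $\mathfrak B$ with a constant in each sort. It has an element sort, Booleans with conditionals, and the naturals with $0,1,+,\le$, truncated subtraction and halving. It may have any further sorts and operations. *Base terms* and *base formulas* are the quantifier-free expressions over $\mathfrak B$. They do not mention lists.

We add a sort of lists of elements, with constructors $[\,]$ and $::$ and selectors $\mathsf{hd}$ and $\mathsf{tl}$. The following logical functions have their usual structurally recursive definitions:

- concatenation, reversal and length;
- $\mathsf{take}(n,x)$ and $\mathsf{drop}(n,x)$, which split $x$ after $n$ elements;
- $\mathsf{lcp}(x,y)$, the length of the longest common prefix.

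*Folds.* A fold into a monoid $(K,\otimes,1)$, with base parameters $\vec c$, is defined by

$$f(\vec c;[\,])=1,\qquad f(\vec c;a::x)=g(\vec c,a)\otimes f(\vec c;x).$$

We allow three kinds.

- In a *finite fold*, $K$ is a finite sort of $\mathfrak B$ with all elements named, and $g$ and $\otimes$ are base terms. These express membership, element type tests and regular properties.
- In an *additive fold*, $K=(\mathbb N,+,0)$ and $g$ is a base term. Examples are length, sum and the number of occurrences of an element.
- In a *list fold*, $K$ is the monoid of lists, and $g$ uses base formulas to choose among finitely many explicit lists of base terms. Examples are map and filter.

*Pairwise predicates.* For a base formula $R(a,b)$, let $\mathsf{all}_R(a;x)$ be the finite fold stating $R(a,b)$ for every $b$ in $x$. Define

$$\mathsf{pw}_R([\,])=\mathsf{true},\qquad \mathsf{pw}_R(a::x)=\mathsf{all}_R(a;x)\wedge\mathsf{pw}_R(x).$$

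Sortedness and absence of duplicates are examples. The function $\mathsf{bad}_R$ locates the first violation: $\mathsf{bad}_R(a::x)=1+\mathsf{bad}_R(x)$ if $\mathsf{all}_R(a;x)$, and its value is $0$ in all other cases.

A formula is *valid* if it holds in the *standard model*, which consists of $\mathfrak B$ and the finite lists.

### 3.2 Lemmas and the Solver

A lemma has a statement, a ghost proof and a measure. The ghost command `apply` adds an instance of a lemma to the path condition. When a lemma applies itself, the engine checks that the measure decreases. At the end of each branch, the path condition must entail the statement.

An oracle for validity would make lemmas unnecessary, so we must say what the solver can do. Let $\mathcal U$ consist of the universal sentences true in $\mathfrak B$ and the constructor axioms

$$a::x\ne[\,],\qquad \mathsf{hd}(a::x)=a,\qquad \mathsf{tl}(a::x)=x,\qquad x=[\,]\vee x=\mathsf{hd}(x)::\mathsf{tl}(x).$$

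We assume that the entailment check establishes the quantifier-free consequences of $\mathcal U$. The recursive functions are *uninterpreted* in $\mathcal U$. When $\mathfrak B$ is linear arithmetic, these are ordinary quantifier-free queries over arithmetic, data types and uninterpreted functions.

## 4 Self-Proofs and Their Completeness

### 4.1 Admissible Lemmas

Let $e$ range over base terms, $F$ over list folds and $f$ over additive folds. List terms and number terms are

$$t::=x\mid[\,]\mid e::t\mid t\,t\mid t^\dagger\mid F(\vec e;t),\qquad n::=e\mid f(\vec e;t)\mid n+n.$$

A list term is *plain* if it contains no list fold. There are six kinds of atom.

| Kind | Atom | May be negated |
|---|---|---|
| (a) | a base formula | yes |
| (b) | $s=t$, with $s,t$ plain | yes |
| (c) | $h(\vec e;t)=e'$, with $h$ a finite fold and $t$ plain | yes |
| (d) | $\mathsf{pw}_R(t)$, with $t$ plain | yes |
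| (e) | $n=n'$ | no |
| (f) | $s=t$, with $s,t$ not both plain | no |

A formula is *admissible* if its negation normal form is built with $\wedge$ and $\vee$ from these atoms and the permitted negations. Thus $P\Rightarrow Q$ is admissible whenever $P$ is a Boolean combination of atoms (a)–(d) and $Q$ is admissible. A *word formula* uses only (a) and (b).

The following lemmas are admissible. The first is the running example of [1], and $\mathsf{remove}$ is a filter.

$$
\begin{gathered}
x(a::y)=(x[a])y,\qquad xxyy=zz\Rightarrow xy=yx,\\
\mathsf{sorted}(x)\wedge x=x^\dagger\wedge\mathsf{mem}(a;x)\Rightarrow\mathsf{count}(a;x)=|x|,\\
xy=yz\wedge\neg\mathsf{mem}(a;x)\Rightarrow\mathsf{remove}(a;z)=z.
\end{gathered}
$$

### 4.2 The Library

The *library* $\mathcal L$ of a formula consists of the defining equations and the laws below. Laws L7–L9 are included for the folds and pairwise predicates that the formula uses, and L7 also for the associated folds $\mathsf{all}_R$.

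- **L1.** $x[\,]=x$ and $(xy)z=x(yz)$.
- **L2.** $|xy|=|x|+|y|$.
- **L3.** $\mathsf{take}(n,x)\,\mathsf{drop}(n,x)=x$, and $n\le|x|\Rightarrow|\mathsf{take}(n,x)|=n$.
- **L4.** $\mathsf{take}(|x|,xy)=x$ and $\mathsf{drop}(|x|,xy)=y$.
- **L5.** $(xy)^\dagger=y^\dagger x^\dagger$, $x^{\dagger\dagger}=x$ and $|x^\dagger|=|x|$.
- **L6.** For $k=\mathsf{lcp}(x,y)$, we have $k\le|x|,|y|$ and $\mathsf{take}(k,x)=\mathsf{take}(k,y)$. If $k<|x|,|y|$, then $\mathsf{hd}(\mathsf{drop}(k,x))\ne\mathsf{hd}(\mathsf{drop}(k,y))$.
- **L7.** $f(\vec c;xy)=f(\vec c;x)\otimes f(\vec c;y)$.
- **L8.** $\mathsf{pw}_R(xyz)\Rightarrow\mathsf{pw}_R(xz)$.
- **L9.** For $y=\mathsf{drop}(\mathsf{bad}_R(x),x)$, we have $\neg\mathsf{pw}_R(x)\Rightarrow y\neq[\,]\wedge\neg\mathsf{all}_R(\mathsf{hd}(y);\mathsf{tl}(y))$.

Each law has the usual ghost proof: match on $x$, unfold, and use earlier laws and the law itself at the tail of $x$. For L8, the case $x=[\,]$ recurses on the tail of $y$.

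### 4.3 Completeness

Abbreviate $\mathsf{take}(n,x)\,\mathsf{drop}(m,\mathsf{drop}(n,x))$ to $\mathsf{del}(n,m,x)$. A *deletion term* for $x$ applies $\mathsf{del}$ to $x$ zero or more times. Its numeric arguments are arbitrary expressions over the lemma's variables and the library functions. Write $\|\vec x\|$ for the total length of a tuple of lists.

Let $\varphi(\vec x,\vec c)$ have list variables $\vec x$ and base variables $\vec c$. A *self-proof* of $\varphi$ from a set of lemmas has the form

```
l : ∀ xs, cs. true ⇒ φ(xs, cs) {
  apply l1(..); ... ; apply lm(..);
  if ‖ts1‖ < ‖xs‖ then apply l(ts1, cs) else skip;
  ...
  if ‖tsk‖ < ‖xs‖ then apply l(tsk, cs) else skip
} (‖xs‖ decreases)
```

The first line applies lemmas from the given set, adding instances $I_1,\dots,I_m$. Each $\vec t_j$ is a tuple of deletion terms for $\vec x$. We require that $\mathcal U$ entails

$$\bigwedge_i I_i\ \wedge\ \bigwedge_j\big(\|\vec t_j\|<\|\vec x\|\Rightarrow\varphi(\vec t_j,\vec c)\big)\ \Rightarrow\ \varphi(\vec x,\vec c).\tag{1}$$

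The engine accepts such a proof: the guards discharge the measure checks, and (1) discharges the final check on every branch.

**Theorem 4.1 (Completeness).** *Let $\varphi$ be a valid admissible formula.*

1. *If $\varphi$ has no atom of kind (f), it has a self-proof from $\mathcal L$.*
2. *In general, $\varphi$ has a self-proof from $\mathcal L\cup\{\psi\}$, where $\psi$ is a word formula with a self-proof from $\mathcal L$.*

We derive this from a statement about models. In a model of $\mathcal U\cup\mathcal L$, a number is *standard* if it is the value of a numeral. Write $u\sqsubseteq w$ if $u$ results from $w$ by finitely many applications of $\mathsf{del}$, and extend this to tuples componentwise. Throughout, "finite" has its ordinary meaning, external to the model.

**Theorem 4.2 (Shrinking).** *Let $\varphi$ be admissible and $M\models\mathcal U\cup\mathcal L$. If $\varphi$ has an atom of kind (f), assume also that $M$ satisfies every valid word formula. If $M\models\neg\varphi(\vec w,\vec c)$ and $\|\vec w\|$ is nonstandard, then $M\models\neg\varphi(\vec u,\vec c)$ for some $\vec u\sqsubseteq\vec w$ with $\|\vec u\|<\|\vec w\|$.*

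*Proof of Theorem 4.1.* Let $T$ be $\mathcal U\cup\mathcal L$, extended in part 2 by all valid word formulas. Treat $\vec x,\vec c$ as constants. Add to $T$ the sentence $\neg\varphi(\vec x,\vec c)$ and, for every tuple $\vec t$ of deletion terms, the sentence $\|\vec t\|<\|\vec x\|\Rightarrow\varphi(\vec t,\vec c)$.

Suppose this theory has a model. Its axioms are universal, so the values of closed terms form a model $M$ too. In $M$, every $\vec u\sqsubseteq\vec x$ is the value of a tuple of deletion terms. By Theorem 4.2, $\|\vec x\|$ must be standard.

Each list in $\vec x$ is then an explicit list $[a_1,\dots,a_n]$. For lists of these fixed lengths, the defining equations and constructor axioms make $\varphi$ equivalent to a base formula in their elements and $\vec c$. The equivalence also holds in the standard model, where $\varphi$ is valid. So the universal closure of this base formula belongs to $\mathcal U$, contradicting $M\models\neg\varphi$.

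The theory is therefore inconsistent. By Herbrand's theorem, finitely many closed instances of its axioms are inconsistent with $\mathcal U$, which gives (1). In part 2, let $\psi$ be the conjunction of the word formulas used. It has a self-proof by part 1. ∎

## 5 Shrinking Counterexamples

We now prove Theorem 4.2. Fix $\varphi$, $M$, $\vec w$ and $\vec c$ as in its statement.

The numbers of $M$ form the nonnegative part of a discretely ordered abelian group. Its lists form a monoid $M^*$. By L1–L4, for each $n\le|w|$ there is exactly one factorisation $w=uv$ with $|u|=n$. Hence *segments* $w[i,j)$ are well defined and obey the usual laws for splitting and concatenating, and by L5 for reversing.

The relation $\sqsubseteq$ is compatible with concatenation and reversal. If $u\sqsubseteq w$ and $|u|=|w|$, then $u=w$.

### 5.1 From Formulas to Equations

Let $\Omega$ be the disjunction of the atoms of kinds (e) and (f) in $\varphi$ that are false at $\vec w$. These kinds occur only positively. It therefore suffices to shorten $\vec w$ while keeping $\Omega$ false and preserving the truth values of atoms (a)–(d).

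Base atoms do not change, and true pairwise atoms stay true by L8. For the other atoms we impose conditions, using new *witness* variables $y,z,z'$ and fixed elements $a,b$ of $M$.

- For a true equation of kind (b), impose the equation.
- For a false equation $s=t$ of kind (b), L6 gives one of three alternatives: $s=t[a]z$; $t=s[a]z$; or $s=y[a]z$ and $t=y[b]z'$ with $a\ne b$. Impose the one that holds. Each implies $s\neq t$.
- For an atom of kind (c), require the fold to keep its value.
- For a false atom $\mathsf{pw}_R(t)$, L9 gives $t=y[a]z$ with $\mathsf{all}_R(a;z)$ false. Impose both conditions. By L8 they imply $\neg\mathsf{pw}_R(t)$.

Now name every subterm by a variable, reading $e::t$ as $[e]t$ and an equation $s=t$ as $s=t[\,]$. We obtain a finite system $\mathcal E$ of equations of the forms

$$z=xy,\qquad y=x^\dagger,\qquad x=\text{a fixed list of length at most }1.$$

Let $\sigma$ be its solution given by $\vec w$ and the witnesses.

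Only finitely many finite folds $f$, with fixed parameters, occur in our conditions. Let $h(w)$ record $f(w)$ and $f(w^\dagger)$ for all of them. Multiplying the components $f(w^\dagger)$ in reverse order makes $h$ a homomorphism from $M^*$ to a finite monoid $S$. Moreover, $h(u)=h(v)$ implies $h(u^\dagger)=h(v^\dagger)$.

A *candidate* is a solution $\sigma'\neq\sigma$ of $\mathcal E$ such that, for every variable $x$,

$$\sigma'(x)\sqsubseteq\sigma(x)\quad\text{and}\quad h(\sigma'(x))=h(\sigma(x)).$$

A candidate preserves atoms (a)–(d). It also shortens some variable of $\varphi$. Otherwise, each witness would occur in an equation whose other side is unchanged, so it would keep its length and hence its value, and then so would every subterm.

It remains to find a candidate at which $\Omega$ is false.

### 5.2 Keeping the Fold Equations False

A *pattern* $W$ over a finite alphabet $\Gamma$ assigns an ordinary word $W_x\in\Gamma^*$ to each variable $x$. An *evaluation* $\gamma:\Gamma\to M^*$ extends to a homomorphism, and turns $W$ into an assignment $\gamma W$.

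**Lemma 5.1 (Testing).**

1. *For every infinite sequence $W^1,W^2,\dots$ of patterns over $\Gamma$, there is $j$ with the following property. For every $\gamma$, if $\Omega$ is false at $\gamma W^j$, then it is false at $\gamma W^i$ for some $i<j$.*
2. *For every pattern $W$ over a disjoint union $\Gamma_1\cup\Gamma_2$, there is $r$ with the following property. Let $\alpha_1,\dots,\alpha_r$ evaluate $\Gamma_1$ and $\beta_1,\dots,\beta_r$ evaluate $\Gamma_2$. If $\Omega$ is false at every $(\alpha_i\cup\beta_i)W$, then it is false at $(\alpha_i\cup\beta_j)W$ for some $i<j$.*

*Proof.* With $\vec c$ fixed, each list term equals a product of constants and factors $H(x)$ or $H(x)^\dagger$, where $H:M^*\to M^*$ is a homomorphism. This follows by induction on the term, using L5 and L7. In the only nontrivial case, $F(H(x)^\dagger)=H'(x)^\dagger$ for the homomorphism $H'(x)=F(H(x)^\dagger)^\dagger$. Similarly, each number term is a sum of constants and terms $G(x)$, where $G$ is an additive homomorphism.

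Introduce a list variable for each $H(\gamma(a))$ and a number variable for each $G(\gamma(a))$, where $a\in\Gamma$. Introduce one more variable for each constant. Then $\Omega$ at $\gamma W$ is an instance of a word formula $\Omega_W$ in these finitely many variables. The formula depends only on $W$, and the values of its variables depend only on $\gamma$. If $\varphi$ has no atom of kind (f), then $\Omega_W$ is a base formula.

Consider $\Omega_W$ in the *standard* model. Any finite set of lists lies in a finitely generated free monoid, which has an embedding $\mu$ into the $2\times2$ integer matrices. Give each list variable $z$ eight indeterminates, for the entries of $\mu(z)$ and $\mu(z^\dagger)$. Give each number variable one indeterminate.

Each equation of $\Omega_W$ now states that a polynomial vanishes; for a list equation, take the sum of the squared differences of the entries. Let $\pi_W$ be the product of these polynomials. It does not depend on $\mu$, and $\Omega_W$ holds exactly when $\pi_W$ vanishes.

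For part 1, Hilbert's basis theorem gives $j$ such that $\pi_{W^j}$ lies in the ideal generated by the earlier polynomials. Hence

$$\bigwedge_{i<j}\Omega_{W^i}\ \Rightarrow\ \Omega_{W^j}\tag{2}$$

is valid.

For part 2, let $\vec z$ be the variables belonging to $\Gamma_2$ and $\vec y$ the others. Write $\pi_W=\sum_{k=1}^{K}p_k(\vec y)q_k(\vec z)$ and take $r=K+1$. Any $r\times r$ matrix with entries $\pi_W(\vec y_i,\vec z_j)$ has rank at most $K$. It cannot be triangular with nonzero diagonal, so

$$\bigwedge_{i<j}\Omega_W(\vec y_i,\vec z_j)\ \Rightarrow\ \bigvee_i\Omega_W(\vec y_i,\vec z_i)\tag{3}$$

is valid.

Formulas (2) and (3) hold in $M$. Without atoms of kind (f) they belong to $\mathcal U$, and otherwise they hold by the assumption on $M$. Their contrapositives give the two claims. ∎

### 5.3 Long Factors and Periods

Let $L=\sum_x|\sigma(x)|$, which is nonstandard. For $\ell\le L$, define the real number

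$$\rho(\ell)=\sup\{a/b: a,b\text{ standard},\ b>0,\ aL\le b\ell\}.$$

The map $\rho$ is monotone and additive, with $\rho(1)=0$ and $\rho(L)=1$. Repeated halving shows that its image is dense in $[0,1]$.

A *factor* is a segment of some $\sigma(x)$. A factor $u$ is *long* if $\rho(|u|)>0$. Long factors exist, and their lengths are nonstandard.

An *occurrence* of $u$ is a triple $(x,i,+)$ with $\sigma(x)[i,i+|u|)=u$, or a triple $(x,i,-)$ with $\sigma(x)[i,i+|u|)=u^\dagger$. Each occurrence of $u$ contains a *copy* of any given segment of $u$, mirrored if the sign is negative. In particular, a segment of $u$ has at least as many occurrences as $u$.

Each equation $z=xy$ determines a *cut*, the position $|\sigma(x)|$ in $\sigma(z)$. An occurrence $(z,i,\pm)$ of $u$ *crosses* a cut $\kappa$ in $\sigma(z)$ if $i<\kappa<i+|u|$.

A list $w$ has *period* $p>0$ if $|w|\le p$ or $w[0,|w|-p)=w[p,|w|)$. Periods pass to segments and reversals. A *$p$-run* of a list is a maximal interval of length at least $p$ with period $p$. Its *interior* omits its first and last $p$ positions.

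**Lemma 5.2 (Periods).**

1. *If two intervals with period $p$ share at least $p$ positions, their union has period $p$.*
2. *Every interval of length at least $p$ with period $p$ lies in a unique $p$-run. Distinct $p$-runs have disjoint interiors.*
3. *If $w$ has period $p$ and $d$ is standard, deleting any segment of length $dp$ leaves $w[0,|w|-dp)$.*

*Proof.* For part 1, we may take intervals $[a,b)$ and $[c,d)$ with $a\le c$ and $c+p\le b\le d$. Concatenate $w[a,c)=w[a+p,c+p)$ with $w[c,d-p)=w[c+p,d)$.

For part 2, let the interval start at $a$. By L6, its furthest periodic extension to the right ends at $a+p+\mathsf{lcp}(\mathsf{drop}(a,w),\mathsf{drop}(a+p,w))$. Reversal gives the furthest extension to the left. By part 1, their union is the greatest periodic interval containing the given one. Two runs whose interiors meet share $p$ positions, and so coincide.

For part 3, $w$ has period $dp$, so $w[i+dp,|w|)=w[i,|w|-dp)$. ∎

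We distinguish three exhaustive cases.

- **A.** Some long factor has periods $p_1,p_2,\dots$, not necessarily distinct, with $\rho(p_k)\to0$.
- **B.** Case A fails, and some long factor has no occurrence crossing a cut.
- **C.** Case A fails, and every long factor has an occurrence crossing a cut.

### 5.4 Case A: Deleting Periods

Fix a long segment $u$ of some $\sigma(x)$, with periods $p_k\le|u|$ such that $\rho(p_k)\to 0$.

*How much to delete.* For each $k$, consider the following lengths:

- the length of the $p_k$-run containing $u$;
- for each equation $z=xy$, the lengths $\ell_x$ and $\ell_y$ of the longest suffix of $\sigma(x)$ and the longest prefix of $\sigma(y)$ with period $p_k$.

Pass to a subsequence on which their finitely many $\rho$-values converge. Let $\Lambda\subset\mathbb R$ consist of $0$, these limits, and, for each equation, the sum of its two limits. The first limit is at least $\rho(|u|)>0$.

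There is a function $D:\Lambda\to\mathbb N$, positive except at $0$, such that $D(\lambda+\lambda')=D(\lambda)+D(\lambda')$ whenever all three points lie in $\Lambda$. Indeed, these conditions are homogeneous linear equations and strict inequalities with rational coefficients. The identity is a real solution, so there is a rational one, which we scale. By scaling further, we make $s^{D(\lambda)}$ idempotent for all $s\in S$ and $\lambda\in\Lambda$.

Choose $\eta>0$ smaller than half the least distance between points of $\Lambda$. Set $d(\ell)=D(\lambda)$ if $|\rho(\ell)-\lambda|<\eta$ for some $\lambda\in\Lambda$, and $d(\ell)=0$ otherwise. Call a run of length $\ell$ *active* if $d(\ell)>0$, which forces $\rho(\ell)>\eta$.

For large $k$, the run containing $u$ is active, and the interior of each active run has $\rho$-length greater than $\eta/2$. Each $\sigma(x)$ thus has at most $2/\eta$ active runs.

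For standard $n\ge1$ and $k$ large enough in terms of $n$, define $\sigma_{k,n}$ as follows. From the interior of each active $p_k$-run, of length $\ell$, delete a segment of length $n\,d(\ell)\,p_k$. By Lemma 5.2(3), the choice of segments does not matter.

*The equations are preserved.* We claim that $\sigma_{k,n}$ solves $\mathcal E$ for large $k$. Constants have no active runs, and reversal mirrors runs. It remains to consider $z=xy$. Write $p=p_k$.

Runs shorter than $2p$ are inactive. Any other run of $\sigma(z)$ has at least $p$ positions on some side of the cut. By Lemma 5.2(1), it meets each such side in a run of that side. Conversely, every run of $\sigma(x)$ or $\sigma(y)$ extends to a run of $\sigma(z)$.

So, apart from inactive runs, the runs of $\sigma(z)$ are those of $\sigma(x)$ and $\sigma(y)$, with one exception. The final run of $\sigma(x)$ and the initial run of $\sigma(y)$, where they exist, may extend across the cut. There are two possibilities.

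- They merge into a run of length $\ell_x+\ell_y$. For large $k$, we have $d(\ell_x+\ell_y)=d(\ell_x)+d(\ell_y)$.
- Each grows by fewer than $p$ positions. For large $k$, this leaves $d$ unchanged, since $\rho(p_k)\to0$.

In both cases, the deletions made in $\sigma(x)$ and $\sigma(y)$ remove the prescribed number of periods from the interior of each run of $\sigma(z)$. Lemma 5.2(3) gives the claim.

*Choosing the candidate.* For each variable $x$, list the values $d_1,\dots,d_q$ of $d$ on its active runs, from left to right. There are finitely many possible lists, so we pass to a subsequence on which they do not depend on $k$. Using separate letters for each variable, define for $i\ge1$

$$W^i_x=G_0\,U_1^{\,id_1}\,G_1\cdots U_q^{\,id_q}\,G_q.$$

Take $j$ from Lemma 5.1(1). Then take $k$ large enough for all $n\le j$. Evaluate $U_s$ as the first $p_k$ elements of the interior of the $s$-th active run. That interior begins with $jd_s$ copies of this list, so we can evaluate the letters $G_s$ as the remaining gaps, giving $\gamma W^j=\sigma$.

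For $1\le i<j$ we have $\gamma W^i=\sigma_{k,j-i}$. This solves $\mathcal E$, differs from $\sigma$, and preserves $h$ by idempotence. Hence it is a candidate. By Lemma 5.1(1), $\Omega$ is false at one of these candidates. This completes Case A.

### 5.5 Case B: Shortening a Factor That Crosses No Cut

The remaining cases share a lemma.

**Lemma 5.3 (Occurrences).** *Suppose Case A fails, and let $u$ be a long factor.*

1. *The factor $u$ has finitely many occurrences. It has a long segment whose copies in these occurrences are pairwise disjoint and cross no cut.*
2. *It has a long segment of even length $2\tau$ with no period at most $\tau/2$.*

*Proof.* Let $\theta>0$ be the infimum of $\rho(p)$ over the periods $p$ of $u$.

For part 1, the distance between two occurrences with the same variable and sign is a period of $u$. Its $\rho$-value is at least $\theta$, so there are finitely many occurrences.

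Each occurrence induces an isometry from the real interval $[0,\rho(|u|)]$ into $[0,\rho(|\sigma(x)|)]$. Distinct occurrences in one variable induce distinct isometries, which agree in at most one point. Choose an interior point at which no two agree, and which none maps to the $\rho$-value of a cut. Any long segment within a small enough neighbourhood of this point will do.

For part 2, drop one element if necessary, so that $|u|$ is even, and take $\theta$ for this factor. If $u$ has no period at most $|u|/4$, take $u$ itself. Otherwise, choose a period $p\le|u|/4$ with $\rho(p)<2\theta$, and let $v=u[0,p)$. Since $\rho(p)>0$, the list $u$ is a prefix of $v^n$ for some standard $n$.

If $vv$ had a period $q\le p/2$, then so would $v^n$, by Lemma 5.2(1), and hence so would $u$. But $\rho(q)<\theta$, which is impossible. Take the segment $vv$, with $\tau=p$. ∎

Assume Case B. Let $u$ be a long factor with no crossing occurrence, and let $v$ be its segment from Lemma 5.3(1). For a list $v'$, define $\sigma[v']$ by replacing each copy of $v$ by $v'$ or $v'^\dagger$, according to its sign.

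This assignment solves $\mathcal E$. For $z=xy$, the occurrences of $u$ in $\sigma(z)$ are exactly those in $\sigma(x)$ and $\sigma(y)$. For $y=x^\dagger$, occurrences correspond under mirroring, with opposite signs. Constants contain no occurrence. So $\sigma[v']$ is a candidate whenever $v'\sqsubseteq v$, $v'\neq v$ and $h(v')=h(v)$.

Form a pattern $W$ by writing $XY$ for each positive copy, $\bar Y\bar X$ for each negative copy, and a separate letter for each gap. Let $\Gamma_2=\{Y,\bar Y\}$, let $\Gamma_1$ contain the other letters, and take $r$ from Lemma 5.1(2).

As $|v|$ is nonstandard and $S$ is finite, there are $n_1<\dots<n_r<|v|$ at which $h(v[0,n_i))$ has the same value. Put

$$\alpha_i(X)=v[0,n_i),\qquad \beta_i(Y)=v[n_i,|v|).$$

Evaluate $\bar X$ and $\bar Y$ as their reversals, and each gap letter as its gap. Then $(\alpha_i\cup\beta_i)W=\sigma$ for every $i$.

For $i<j$, we have $(\alpha_i\cup\beta_j)W=\sigma[v']$, where $v'$ is $v$ with $[n_i,n_j)$ deleted. Since $h(v')=h(v)$, this is a candidate. By Lemma 5.1(2), $\Omega$ is false at one of these candidates. This completes Case B.

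### 5.6 Case C: Passing to Ordinary Word Equations

Assume Case C. Every long factor has a long segment with strictly more occurrences: the segment from Lemma 5.3(1) has a crossing occurrence, which is not among its copies.

Iterate this, and then apply Lemma 5.3(2). For every standard $N$, we obtain a long factor $u$ with at least $N$ occurrences, of length $2\tau$, with no period at most $\tau/2$. Fix $N$ and $u$ for now.

*Markers and pieces.* A *marker* is the centre of an occurrence of $u$. There are finitely many markers, and at least $N/2$. A *piece* is the list between two consecutive markers of one variable.

Centres of occurrences with the same variable and sign are more than $\tau/2$ apart. Hence at most eight markers lie at distance less than $\tau$ from any cut.

Let $\Gamma$ be the set of pieces and their reversals, and let $m$ be the number of equations $z=xy$ in $\mathcal E$. We claim that $|\Gamma|\le18m$.

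Let $i<j$ be consecutive markers of $\sigma(x)$. The factor $\sigma(x)[i-\tau,j+\tau)$ is long, so it has an occurrence $[i'-\tau,j'+\tau)$ crossing some cut $\kappa$. This factor determines which positions of $[i,j]$ are markers, and reversal mirrors markers. So $i'$ and $j'$ are consecutive markers, enclosing the original piece or its reversal. They satisfy $i'<\kappa+\tau$ and $j'>\kappa-\tau$. At most nine consecutive pairs do so for each cut, which proves the claim.

*The derived system.* Regard $\Gamma$ as an alphabet with the involution $\dagger$, and let $\gamma$ send each letter to the list it is. For a word $W$, let $W^\dagger$ reverse the order of the letters and apply $\dagger$ to each.

Call $x$ *marked* if $\sigma(x)$ has a marker. In that case write

$$\sigma(x)=\mathit{pre}_x\;\gamma(W_x)\;\mathit{suf}_x,$$

where $W_x$ is the sequence of pieces from the first marker to the last. For unmarked $x$, put $\mathit{pre}_x=\sigma(x)$ and let $W_x$ and $\mathit{suf}_x$ be empty.

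Each equation $y=x^\dagger$ gives $W_y=W_x^\dagger$. For $z=xy$, the markers of $\sigma(z)$ are those of $\sigma(x)$, then at most eight near the cut, then those of $\sigma(y)$. Hence

$$W_z=W_x\,J\,W_y$$

for a word $J$ of at most nine letters.

The *derived system* consists of $\Gamma$, its involution, the map $h\circ\gamma$ on letters, and these equations, with the words $J$ as constants. It also requires each variable to have the value $h(\gamma(W_x))$ under $h\circ\gamma$. Up to renaming letters, only finitely many derived systems are possible as $N$ varies.

*Lifting solutions.* Let $V\ne W$ solve the derived system, with each $V_x$ a subsequence of $W_x$. We claim that

$$\sigma_V(x)=\mathit{pre}_x\;\gamma(V_x)\;\mathit{suf}_x$$

is a candidate. It arises from $\sigma$ by deleting nonempty pieces, and it preserves $h$. Unmarked variables, including constants, are unchanged.

For $y=x^\dagger$ with $x$ marked, we have $\mathit{pre}_y=\mathit{suf}_x^{\,\dagger}$ and $\mathit{suf}_y=\mathit{pre}_x^{\,\dagger}$, so the equation is preserved. For $z=xy$, it follows from $V_z=V_xJV_y$ in each of four cases.

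- If $x$ and $y$ are marked, then $\mathit{pre}_z=\mathit{pre}_x$, $\gamma(J)=\mathit{suf}_x\,\mathit{pre}_y$ and $\mathit{suf}_z=\mathit{suf}_y$.
- If only $x$ is marked, then $\mathit{pre}_z=\mathit{pre}_x$ and $\gamma(J)\,\mathit{suf}_z=\mathit{suf}_x\,\sigma(y)$.
- If only $y$ is marked, then $\mathit{pre}_z\,\gamma(J)=\sigma(x)\,\mathit{pre}_y$ and $\mathit{suf}_z=\mathit{suf}_y$.
- If neither is marked, then $V_z=J=W_z$, and none of the three values changes.

*Choosing the candidate.* Now let $N$ grow. Infinitely many values of $N$ give the same derived system, after renaming. Among these, choose a sequence whose solutions $W^1,W^2,\dots$ have strictly increasing total length.

By Higman's lemma [14], every infinite sequence of tuples of words over a finite alphabet has an infinite subsequence that increases componentwise in the subsequence order. So we may assume that $W^i_x$ is a subsequence of $W^j_x$ for all $x$ and $i<j$.

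Apply Lemma 5.1(1) to the patterns $P_xW^i_xQ_x$, where $P_x$ and $Q_x$ are new letters, and obtain $j$. Evaluate $\Gamma$ by the pieces of the $j$-th decomposition, and $P_x,Q_x$ by its lists $\mathit{pre}_x,\mathit{suf}_x$. The $j$-th pattern evaluates to $\sigma$. Every earlier pattern evaluates to a candidate, by lifting. Hence $\Omega$ is false at some candidate.

This completes Case C and the proof of Theorem 4.2. ∎

## 6 Decidability and Limits

### 6.1 Proof Search as a Decision Procedure

**Corollary 6.1 (Decidability).** *If validity of base formulas is decidable, then so is validity of admissible formulas. For a valid input, the procedure returns the self-proofs of Theorem 4.1.*

*Proof.* Run two searches in parallel. The first enumerates lengths for the list variables, unfolds $\varphi$ to a base formula, and tests it. It finds an invalid instance exactly when $\varphi$ is invalid.

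The second enumerates the self-proofs allowed by Theorem 4.1, together with derivations of (1) from the decidable axiom set $\mathcal U$. It succeeds if $\varphi$ is valid, by that theorem, and only then, by induction on the measure. ∎

With a finite element sort, this includes the decidability of word equations [18], with regular constraints [22] and reversal [6]. Our proof uses none of these results.

### 6.2 The Positivity Condition Cannot Be Dropped

Gambhir [9, Theorem 5] proves that satisfiability of finite conjunctions of word equations and length equalities is undecidable over a binary alphabet.

**Proposition 6.2.** *Let the element sort consist of two named elements. No sound proof system with recursively enumerable theorems proves every valid lemma $P\Rightarrow\mathsf{false}$, where $P$ is a conjunction of equations $s=t$ and $|s|=|t|$ between plain terms.*

*Proof.* The satisfiable $P$ are recursively enumerable. Such a system would enumerate the unsatisfiable ones, contradicting Gambhir's theorem. ∎

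Thus, for the three functions in the running example of [1], length equations in conclusions are compatible with completeness, whereas length equations in hypotheses are not.

### 6.3 Many Deletions Are Needed

Consider, for $k\geq1$, the admissible formula

$$\varphi_k:\qquad x=(y[c])^k\ \wedge\ a::y=y[a]\ \wedge\ \mathsf{mem}(c;y)\ \Rightarrow\ a=c.$$

It is valid, because the second equation forces every element of $y$ to be $a$.

**Proposition 6.3.** *If there are at least two elements, every self-proof of $\varphi_k$ from $\mathcal L$ has a recursive application with at least $k$ deletions from $x$.*

*Proof.* Take an elementary extension of the standard model with a nonstandard number $n$. Redefine $\mathsf{mem}$ to be true on all lists of nonstandard length. Its defining equations and L7 still hold, so this is a model of $\mathcal U\cup\mathcal L$. In it, $\varphi_k$ fails at $a\neq c$, $y=[a]^n$ and $x=(y[c])^k$.

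By (1), some recursive application is to a shorter counterexample $(x',y')$ with the same $a$ and $c$. Then $y'=[a]^{n'}$ and $x'=(y'[c])^k$, with $n'<n$. All $k$ copies of $c$ survive in $x'$, so each deletion lies within one block of $a$'s. All $k$ blocks have become shorter. ∎

The case $k=1$ shows that the library alone is incomplete. The case $k=2$ shows that self-proofs cannot be restricted to recursion on suffixes. They need a measure-based rule such as that of [1].

## 7 Related Work

*Verification and induction.* We take the lemma rule from [1], and the view of failed proofs as nonstandard models from Murali et al. [19]. Elad et al. [8] develop a similar account of fold/unfold reasoning in separation logic. Those completeness results concern first-order or weak semantics, whereas Theorem 4.1 concerns validity over finite lists, for a restricted class of formulas. Aoto and Stratulat [3] decide equations for some standard list functions without using induction. Bojańczyk et al. [4] give a complete equational axiomatisation of rational string functions. Their class is incomparable with ours: it has stateful transducers, but neither reversal, duplication of inputs, nor equational hypotheses.

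*Word and sequence equations.* Jeż et al. [16] decide sequence equations with parametric automata over an element theory. Ciobanu and Zetzsche [5] decide word equations with regular constraints and counting inequations, which correspond closely to our additive equations in conclusions. Substantial parts of Corollary 6.1 were therefore known, some with complexity bounds that we do not obtain. Our contribution is that the verifier's own induction rule reaches these facts, with the goal as its induction hypothesis.

*Proof techniques.* Several ingredients adapt known ideas.

- Case A follows the linear-algebraic bound on the exponent of periodicity, which goes back to Bulitko (see [17]).
- Case B adapts Plandowski and Rytter's observation that factors of a minimal solution must meet a cut [20].
- The pieces of Case C are a form of return words [7]. Passing to an equation of bounded size over a new alphabet resembles recompression [15].
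- Rescaling lengths to real numbers in order to shorten a solution follows the shortening argument of Rips and Sela [21].
- Lemma 5.1(1) uses the method behind the proofs of Ehrenfeucht's conjecture [2, 11].

What we add is their combination with Higman's lemma in models without induction, where only finitely many segments can be manipulated.

## 8 Conclusion

Given a finite library and complete quantifier-free reasoning, measure-based ghost proofs establish every valid admissible list lemma. The statement and the measure never need to change, so proof search reduces to finding arguments and, for list folds, one auxiliary word lemma. Two questions remain. The first is the size of self-proofs, which our compactness argument does not bound. The second is whether the theorem extends to trees and to spatial lemmas.

## Disclosure of Use of AI in Research

This paper was written by an AI system, Claude (Anthropic). Its proofs have not been mechanised.

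## References

1. S. Tamil Kumaran, A. Lööw, P. Gardner. An end-to-end theory for compositional symbolic execution: from expressive specifications to SMT. POPL 2027. arXiv:2611.28916.
2. M. Albert, J. Lawrence. A proof of Ehrenfeucht's conjecture. *Theor. Comput. Sci.* 41, 1985.
3. T. Aoto, S. Stratulat. Decision procedures for proving inductive theorems without induction. PPDP 2014.
4. M. Bojańczyk, K. Lewandowski, K. Michno. The equational theory of rational string-to-string functions. POPL 2027. arXiv:2611.34324.
5. L. Ciobanu, G. Zetzsche. Slice closures of indexed languages and word equations with counting constraints. LICS 2024.
6. V. Diekert, C. Gutiérrez, C. Hagenah. The existential theory of equations with rational constraints in free groups is PSPACE-complete. *Inf. Comput.* 202, 2005.
7. F. Durand. A characterization of substitutive sequences using return words. *Discrete Math.* 179, 1998.
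8. N. Elad, A. Murali, S. Shoham. Separating the wheat from the chaff: understanding (in-)completeness of proof mechanisms for separation logic with inductive definitions. arXiv:2511.20193.
9. S. Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897.
10. J. Giesl, D. Kapur. Decidable classes of inductive theorems. IJCAR 2001.
11. V. Guba. Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems. *Mat. Zametki* 40, 1986.
12. S. Hetzl, J. Vierling. Quantifier-free induction for lists. arXiv:2305.08682.
13. S. Hetzl, T. L. Wong. Some observations on the logical foundations of inductive theorem proving. *Log. Methods Comput. Sci.* 13(4), 2017.
14. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
15. A. Jeż. Recompression: a simple and powerful technique for word equations. *J. ACM* 63, 2016.
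16. A. Jeż, A. W. Lin, O. Markgraf, P. Rümmer. Decision procedures for sequence theories. CAV 2023.
17. A. Kościelski, L. Pacholski. Complexity of Makanin's algorithm. *J. ACM* 43, 1996.
18. G. S. Makanin. The problem of solvability of equations in a free semigroup. *Mat. Sbornik* 103, 1977.
19. A. Murali, L. Peña, R. Jhala, P. Madhusudan. Complete first-order reasoning for functional programs. arXiv:2605.23022.
20. W. Plandowski, W. Rytter. Application of Lempel-Ziv encodings to the solution of word equations. ICALP 1998.
21. E. Rips, Z. Sela. Structure and rigidity in hyperbolic groups I. *Geom. Funct. Anal.* 4, 1994.
22. K. U. Schulz. Makanin's algorithm for word equations: two improvements and a generalization. IWWERT 1990.
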